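# Sharp Approximation Thresholds for the Variance Explained by Metaclusters

Claude

*Autonomous unpublished manuscript*

**Abstract** A metacluster-based ensemble method must decide which clusters of different clusterings correspond. Gullo, Domeniconi and Tagarelli do this by local search on the sum of Tanimoto distances within metaclusters. When every ensemble member has $K$ clusters, minimizing this sum is equivalent to maximizing the variance between metaclusters in the feature space of the Tanimoto kernel.

We determine how well this explained variance can be approximated. For each fixed $K\ge2$ we identify a constant $\alpha_K$ such that ratio $\alpha_K-\varepsilon$ is attainable in randomized polynomial time, while ratio $\alpha_K+\varepsilon$ is NP-hard, even for ordinary partitions into clusters of equal size. We show that $\alpha_2=2/\pi$, $\alpha_3\approx0.4617$, and $\alpha_K=(2\ln K-\ln\ln K+O(1))/K$. If clusters may be split among metaclusters, the threshold is exactly $KM_K^2/(K-1)^2$, where $M_K$ is the expected maximum of $K$ independent standard Gaussians. This is also the threshold for estimating the variance of a Wasserstein barycenter of uniform $K$-point measures in unbounded dimension.

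**Keywords** Clustering ensembles · Projective clustering · Label correspondence · Grothendieck inequality · Hardness of approximation

## 1 Introduction

The clusters of a clustering carry no names. Before the members of an ensemble can vote, their clusters have to be put in correspondence. This step underlies voting schemes (Dimitriadou et al. 2002) and the metacluster approach (Strehl and Ghosh 2002). It also appears in multi-way matching (Pachauri et al. 2013) and in the averaging of partitioned datasets (Needham and Weighill 2021).

Gullo et al. (2015) gave this step a precise form for *projective* clustering ensembles, where a cluster describes both objects and features. They require every metacluster to draw on every ensemble member, and they score a solution by the Tanimoto distances inside its metaclusters. Their algorithm E-CB-PCE lowers this score by local search, with no guarantee on the outcome.

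We ask how much of the agreement in an ensemble an efficient method can be guaranteed to find. The Tanimoto coefficient is a positive semidefinite kernel, so the score is a within-group variance. Its complement, the between-group variance, measures what the metaclusters explain. We call it the *gain*. When all members have the same number of clusters, the constraints of Gullo et al. make the gain a positive semidefinite quadratic form in permutation matrices.

**Contributions** For ensembles whose members all have $K$ clusters, we prove the following.

1. A semidefinite program, rounded by one linear assignment per member, recovers a fraction $\alpha_K$ of the optimal gain, whatever the size of the ensemble. The analysis gives a Grothendieck inequality for permutations with the best constant (Theorem 1).
2. For every fixed $K\ge2$, any larger constant fraction is NP-hard to attain. This holds already for hard partitions compared by the Jaccard distance (Theorem 2).
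3. Both results have counterparts in which a cluster may serve several metaclusters. With unrestricted splitting, the threshold has a closed form for every $K$. Without splitting, we evaluate it for $K=2,3$ and to two asymptotic terms in general (Theorem 3).

**Organization of the paper** Section 2 reviews earlier work, and Sect. 3 formulates the problem. Section 4 gives the algorithm and the matching hardness result. Section 5 evaluates the constants, and Sect. 6 concludes. Proofs are in the Appendix.

## 2 Earlier work

### 2.1 The metacluster score

A projective cluster $C$ has a membership vector $\Gamma_C$ over the objects and a probability vector $\Delta_C$ over the features. Its projective matrix is $X_C=\Gamma_C^{T}\Delta_C$, which we assume to be nonzero. Clusters are compared through

$$J(C,C')=\frac{\langle X_C,X_{C'}\rangle}{\|X_C\|^2+\|X_{C'}\|^2-\langle X_C,X_{C'}\rangle},\qquad T=1-J.$$

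All matrix norms are Frobenius norms. For hard clusters and a single feature, $T$ is the Jaccard distance.

Let the ensemble have $m$ members, the $i$-th with clusters $C_{i,1},\dots,C_{i,K}$. A partition of these clusters into $K$ metaclusters, each meeting every member, is given by permutations $\pi_1,\dots,\pi_m$ of $[K]$. Function 2 of Gullo et al. (2015) uses swaps to decrease

$$V=\sum_k\sum_{i,j}T\bigl(C_{i,\pi_i(k)},C_{j,\pi_j(k)}\bigr).\tag{1}$$

**Weaknesses of existing guarantees** Minimizing (1) is a multidimensional assignment problem with clique costs. For metric costs, aligning all members to the best single member gives a factor below 2 (Bandelt et al. 1994). For squared Euclidean costs and fixed $K$ there is an approximation scheme (Ding and Xu 2015). These guarantees say little about very diverse ensembles, where even a random correspondence can have $V$ within a factor $1+\varepsilon$ of the optimum. A guarantee on the gain remains informative in that regime.

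### 2.2 Grothendieck-type problems

Positive semidefinite forms can be maximized over signs with ratio $2/\pi$ (Rietz 1974; Nesterov 1998). Briët et al. (2017) proved that a better ratio is NP-hard. These results cover the vector form of our problem for $K=2$. Bandeira et al. (2016) replaced signs by orthogonal matrices. Khot and Naor (2013) found the thresholds of kernel clustering, in which each item takes one label, assuming the Unique Games Conjecture. The order $(\log K)/K$ is also known from binary constraint satisfaction with nonnegative payoffs (Kindler et al. 2016). The payoffs in the gain have both signs.

Our proofs borrow from this literature. The rounding analysis follows Rietz, and the simplex relaxation is in the style of Frieze and Jerrum (1997). Optimizing over a Gaussian reference configuration comes from Khot and Naor. The label-decoding argument is that of Briët et al., applied to matrices. What is added here is the rounding and the test for matchings, the evaluation of their common constant, and the transfer to actual partitions.

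## 3 Metaclustering as variance maximization

### 3.1 Formulation

The constraints of Gullo et al. allow a cluster to serve several metaclusters, so we include this possibility. Let $L$ be a multiple of $K$, and let $\Pi_L$ be the set of maps $[L]\to[K]$ that take each value $L/K$ times.

An *$L$-plan* is a choice of $\pi_1,\dots,\pi_m\in\Pi_L$. We identify it with the random label vector $(a_1,\dots,a_m)=(\pi_1(k),\dots,\pi_m(k))$, where $k$ is uniform in $[L]$. An *$\infty$-plan* is any distribution on $[K]^m$ with uniform marginals. Thus $L=K$ is the one-to-one setting of (1), and $L=\infty$ allows arbitrary splitting.

**Proposition 1** *There are unit vectors $\phi_{i,a}$ with $\langle\phi_{i,a},\phi_{j,b}\rangle=J(C_{i,a},C_{j,b})$. Put*

$$x_{i,a}=\phi_{i,a}-\frac1K\sum_b\phi_{i,b},\qquad B=\frac1{K^2}\sum_{i,a,j,b}T(C_{i,a},C_{j,b}).$$

*Then every plan satisfies*

$$\mathbb E\sum_{i,j}T(C_{i,a_i},C_{j,a_j})=B-\mathbb E\Bigl\|\sum_i x_{i,a_i}\Bigr\|^2.\tag{2}$$

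The first assertion is due to Tripp et al. (2023). For finite $L$, the left side of (2) is $V/L$. After division by $m^2$, the three terms of (2) are the within-metacluster variance, the total variance, and the between-metacluster variance.

**Problem 1 (Metacluster gain)** Given the rational Gram matrix of vectors $x_{i,a}$ with $\sum_a x_{i,a}=0$ for every $i$, find an $L$-plan maximizing the *gain* $\mathbb E\|\sum_i x_{i,a_i}\|^2$. Denote the maximum by $\mathrm{OPT}_L$.

For an ensemble, the Gram matrix is obtained by centering the rows and columns of each $K\times K$ block of $J$.

Problem 1 also has a transport meaning. Wasserstein barycenters of the uniform measures on $\{x_{i,1},\dots,x_{i,K}\}$ are the laws of $\frac1m\sum_i x_{i,a_i}$ under optimal $\infty$-plans (Agueh and Carlier 2011; Anderes et al. 2016). Their variance is therefore $\mathrm{OPT}_\infty/m^2$.

*Example 1* Local search has no positive ratio that depends on $K$ alone. Let $\bar e_a=e_a-\mathbf 1/K$, with indices modulo $K$. Let $m>2$ be a multiple of $K$, and set

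$$x_{i,a}=\bigl(\bar e_a,\ \sqrt{2/m}\;\bar e_{a+i}\bigr).$$

The plan $\pi_i(k)=k$ has gain $m^2(1-1/K)$, whereas $\pi_i(k)=k-i$ has gain $2m(1-1/K)$. The second plan is a strict local optimum: relabeling one member changes the squared sum of each affected metacluster by $-2+4/m<0$.

To obtain projective clusters, take uniform memberships and $\Delta_{C_{i,a}}\propto\mathbf 1+\delta x_{i,a}$. As $\delta\to0$, the Tanimoto distances become proportional to the squared distances between these vectors.

### 3.2 The threshold constants

For an $L\times K$ matrix $A$, define

$$N_L(A)=\frac1{\sqrt L}\max_{\pi\in\Pi_L}\sum_kA_{k,\pi(k)}.$$

For an $L\times D$ matrix $Z$, put $w(Z)=\mathbb E\,N_L(ZG)$, where $G$ is a $D\times K$ matrix of independent standard Gaussians. This quantity depends only on $ZZ^T$, so $D=L$ suffices. Set

$$w_L=\max_{\|Z\|=1}w(Z),\qquad \alpha_{K,L}=\frac{K\,w_L^2}{(K-1)^2},\qquad \alpha_{K,\infty}=\frac{K\,M_K^2}{(K-1)^2},\tag{3}$$

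where $M_K$ is the expected maximum of $K$ independent standard Gaussians. We write $\alpha_K=\alpha_{K,K}$.

## 4 An optimal algorithm for the metacluster gain

### 4.1 Relaxation and rounding

Let $\mathrm{SDP}$ be the value of the semidefinite program

$$\max\ \frac1K\sum_{i,a,j,b}\langle x_{i,a},x_{j,b}\rangle\langle u_{i,a},u_{j,b}\rangle\quad\text{s.t.}\quad\langle u_{i,a},u_{i,b}\rangle=\mathbf 1[a=b]-\frac1K\quad\forall i,a,b.\tag{4}$$

Each member is represented by a regular simplex. The rounding step matches all these simplices to one random configuration.

**Algorithm 1**

*Input:* an instance, a finite $L$, and a matrix $Z$ with rows $z_1,\dots,z_L$ and $\|Z\|=1$.
*Output:* an $L$-plan.

1. Solve (4).
2. Draw one matrix $\Theta$ of independent standard Gaussians.
3. For each $i$, choose $\pi_i\in\Pi_L$ maximizing $\sum_k\langle z_k,\Theta u_{i,\pi_i(k)}\rangle$. To break ties symmetrically, order the labels at random before solving this assignment problem.

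**Theorem 1** *Let $K\ge2$ and $L\in\{K,2K,\dots,\infty\}$. Every instance of Problem 1 satisfies*

$$\alpha_{K,L}\,\mathrm{SDP}\le\mathrm{OPT}_L\le\mathrm{SDP},$$

*and the constant $\alpha_{K,L}$ cannot be increased. For fixed $K$, $L$ and $\varepsilon>0$, a randomized polynomial-time algorithm returns an $L$-plan of expected gain at least $(\alpha_{K,L}-\varepsilon)\mathrm{OPT}_L$.*

### 4.2 Hardness

**Theorem 2** *Fix $K\ge2$, $L\in\{K,2K,\dots,\infty\}$ and $\varepsilon>0$. Given an instance and $c>0$, it is NP-hard to distinguish*

$$\mathrm{OPT}_L\ge c\qquad\text{from}\qquad\mathrm{OPT}_L\le(\alpha_{K,L}+\varepsilon)c.$$

*This holds for explicit rational vectors in unbounded dimension. It also holds for the Tanimoto gain of ensembles of hard partitions into $K$ clusters of equal size, with a single feature.*

Hence no randomized polynomial-time algorithm beats $\alpha_{K,L}$ by a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For estimating the optimal value, (4) is deterministic, and it is optimal among deterministic methods unless $\mathrm P=\mathrm{NP}$.

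Altschuler and Boix-Adserà (2022) proved that Wasserstein barycenters are NP-hard to compute. The case $L=\infty$ gives the exact approximation threshold for their variance when the inputs are uniform on $K$ points.

### 4.3 Computational analysis

Algorithm 1 solves one semidefinite program of order $mK$ and $m$ assignment problems of order $L$. For fixed $K$ and $L$, a near-optimal $Z$ is a constant that does not depend on the input. The explicit choice of $Z$ in Theorem 3(ii) below gives a running time polynomial in $K$ as well.

The decay of $\alpha_K$ with $K$ is caused by ensembles with weak agreement. If the optimum explains a fixed share of the total variance, a ratio independent of $K$ is available.

**Proposition 2** *Given $\rho\in(0,1]$ and an ensemble with $\mathrm{OPT}_K\ge\rho B$, a $K$-plan of expected gain at least $\mathrm{OPT}_K/5$ can be found in time $(mK)^{O(1/\rho)}$ times a polynomial in the input size.*

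## 5 Evaluation of the constants

Let $A_K$ be the expected value of the maximum assignment in a $K\times K$ matrix of independent standard Gaussians. Let $H=I-\mathbf 1\mathbf 1^T/K$.

**Theorem 3** *Let $K\ge2$.*

*(i) For every finite multiple $L$ of $K$,*
$$\bigl(1-\sqrt{K/L}\bigr)^2\alpha_{K,\infty}\le\alpha_{K,L}\le\alpha_{K,\infty}.$$

*(ii) The regular simplex $Z=H/\sqrt{K-1}$ gives $\alpha_K\ge A_K^2/(K-1)^3$.*

*(iii) Equality holds in (ii) for $K=2,3$. Thus $\alpha_2=2/\pi$ and $\alpha_3=A_3^2/8\approx0.4617$.*

*(iv) As $K\to\infty$, each of $A_K^2/(K-1)^3$, $\alpha_K$ and $\alpha_{K,\infty}$ equals*
$$\frac{2\ln K-\ln\ln K+O(1)}K.$$

With the simplex, the rounding just matches each member to $K$ independent Gaussian vectors. By (iv), its guarantee is within a factor $1-O(1/\log K)$ of the threshold.

Splitting does change the threshold, since $\alpha_{3,\infty}=27/(16\pi)\approx0.5371$ exceeds $\alpha_3$.

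## 6 Conclusion

For ensembles whose members have $K$ clusters each, we determined the best polynomial-time guarantee on the variance that metaclusters explain. Assignment rounding attains it, while local search has no guarantee independent of the ensemble size.

The results concern the correspondence step. They do not give multiplicative guarantees for $V$ itself or for the cost of the final consensus. For $K\ge4$, the constant $\alpha_K$ is specified by the finite-dimensional maximization (3). We conjecture that the regular simplex is always a maximizer, but have proved this only for $K\le3$.

## Appendix: Proofs

We also use the auxiliary case $L=1$. Here $\Pi_1$ consists of all maps $[1]\to[K]$, so that $w_1=M_K$ and

$$\mathrm{OPT}_1=\max_{a_1,\dots,a_m}\Bigl\|\sum_ix_{i,a_i}\Bigr\|^2\ge\mathrm{OPT}_\infty.$$

For every finite $L$, the function $N_L$ is convex, positively homogeneous and 1-Lipschitz. Subtracting row means from $A$ changes $N_L(A)$ by a linear function of $A$. Hence

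$$w(Z)=\mathbb E\,N_L(ZGH).\tag{5}$$

Writing a norm as a maximum of inner products gives

$$\sqrt{\mathrm{OPT}_L}=\max_{\sum_k\|z_k\|^2\le1}\ \sum_iN_L\bigl((\langle z_k,x_{i,a}\rangle)_{k,a}\bigr).\tag{6}$$

### A.1 Proofs of Sect. 3

*Proof of Proposition 1* For nonzero matrices $X,Y$, let

$$\kappa(X,Y)=\frac{\langle X,Y\rangle}{\|X\|^2+\|Y\|^2}=\int_0^\infty\bigl\langle e^{-t\|X\|^2}X,\ e^{-t\|Y\|^2}Y\bigr\rangle\,dt.$$

This kernel is positive semidefinite, and $|\kappa|\le1/2$. By the Schur product theorem, $J=\sum_{r\ge1}\kappa^r$ is positive semidefinite. Its diagonal is 1, so the vectors $\phi_{i,a}$ exist.

Put $\mu=\frac1K\sum_{i,a}\phi_{i,a}$. Then $B=m^2-\|\mu\|^2$, and the left side of (2) equals $m^2-\mathbb E\|\mu+\sum_ix_{i,a_i}\|^2$. Uniform marginals give $\mathbb E\,x_{i,a_i}=0$, so the cross term vanishes. □

### A.2 Proofs of Sect. 4

*Proof of Theorem 1*

**Relaxation.** Given a plan, regard $u_{i,a}=\sqrt K(\mathbf 1[a_i=a]-1/K)$ as vectors in $L^2$. They are feasible for (4), and their objective value is the gain. Thus $\mathrm{OPT}_L\le\mathrm{SDP}$.

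**Rounding.** Run Algorithm 1. For fixed $i$, the matrix with columns $\Theta u_{i,a}$ is distributed as $GH$. Its joint law with $\pi_i$ is invariant under relabeling. Consider the linear functional

$$\lambda_{i,a}(u)=\sum_k\mathbb E\bigl[\mathbf 1[\pi_i(k)=a]\,\langle z_k,\Theta u\rangle\bigr].$$

It has three properties.

- If $u$ is orthogonal to all $u_{i,b}$, then $\Theta u$ is independent of $\pi_i$, so $\lambda_{i,a}(u)=0$.
- By (5), $\sum_a\lambda_{i,a}(u_{i,a})=\sqrt L\,w(Z)$. By symmetry, each term equals $\sqrt L\,w(Z)/K$.
- The values $\lambda_{i,a}(u_{i,b})$ for $b\ne a$ are equal. Since $\sum_bu_{i,b}=0$, each is $-\sqrt L\,w(Z)/(K(K-1))$.

These determine the functional:

$$\lambda_{i,a}(u)=\frac{\sqrt L\,w(Z)}{K-1}\langle u_{i,a},u\rangle.$$

Let $S_k=\sum_ix_{i,\pi_i(k)}$ and $R_k=\sum_{j,b}\langle z_k,\Theta u_{j,b}\rangle x_{j,b}$. Then

$$\mathbb E\sum_k\|R_k\|^2=K\,\mathrm{SDP},\qquad \mathbb E\sum_k\langle S_k,R_k\rangle=\frac{\sqrt L\,w(Z)}{K-1}\,K\,\mathrm{SDP}.$$

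The Cauchy–Schwarz inequality yields

$$\mathbb E\,\frac1L\sum_k\|S_k\|^2\ge\frac{K\,w(Z)^2}{(K-1)^2}\,\mathrm{SDP}.\tag{7}$$

An optimal $Z$ proves the lower bound for finite $L$. For $L=\infty$, let finite $L$ grow and use Theorem 3(i), whose proof is independent of this one. The loss $\varepsilon$ covers the choice of a finite $L$ and the finite precision of $Z$, $\Theta$ and the solution of (4).

**Sharpness.** It suffices to treat finite $L$, including $L=1$, because $\mathrm{OPT}_\infty\le\mathrm{OPT}_1$. Let $G$ be $D\times K$ with $D\ge K$, and take the polar decomposition $GH=XP$, where $X^TX=H$.

By rotational invariance, $X$ and $P$ are independent and $\mathbb EP=c_DH$ for a scalar $c_D$. The law of large numbers gives $c_D/\sqrt D\to1$. By Jensen's inequality and (5),

$$\mathbb E\,N_L(ZX)\le w_L/c_D\qquad\text{whenever }\|Z\|\le1.$$

Take independent copies $X_1,\dots,X_m$, and let the $x_{i,a}$ be their columns. Equation (6) and the uniform law of large numbers on the unit ball give, almost surely,

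$$\limsup_{m\to\infty}\mathrm{OPT}_L/m^2\le w_L^2/c_D^2.$$

The choice $u_{i,a}=x_{i,a}$ is feasible for (4). The $D\times D$ matrix $\sum_iX_iX_i^T$ has trace $m(K-1)$, so

$$\mathrm{SDP}\ge\frac1K\Bigl\|\sum_iX_iX_i^T\Bigr\|^2\ge\frac{m^2(K-1)^2}{KD}.$$

Letting $m$ and then $D$ grow completes the proof. □

The proof of Theorem 2 needs two lemmas. Fix $K$ and a finite $L$, possibly 1. For a sequence $\mathbf Z=(Z_1,\dots,Z_n)$ of $L\times K$ matrices with zero row sums, put

$$\|\mathbf Z\|^2=\sum_\ell\|Z_\ell\|^2,\qquad F(\mathbf Z)=\mathbb E\,N_L\Bigl(\sum_\ell Z_\ell P_\ell\Bigr),\qquad s=\frac{w_L}{\sqrt{K-1}},$$

where the $P_\ell$ are independent uniform $K\times K$ permutation matrices.

**Lemma 1** *We always have $F(\mathbf Z)\le\|\mathbf Z\|$. For each $\eta>0$ there is $\tau>0$, independent of $n$, such that*

$$\max_\ell\|Z_\ell\|\le\tau\|\mathbf Z\|\quad\Longrightarrow\quad F(\mathbf Z)\le(s+\eta)\|\mathbf Z\|.$$

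*Proof* The matrices $Z_\ell P_\ell$ are independent, have mean zero, and have norm $\|Z_\ell\|$. Their sum therefore has second moment $\|\mathbf Z\|^2$. Since $N_L(A)\le\|A\|$, the first claim follows.

For zero-sum row vectors $z,z'$ and a uniform permutation matrix $P$,

$$\mathbb E\,(zP)_a(z'P)_b=\frac{\langle z,z'\rangle}{K-1}H_{ab}.$$

Hence $\sum_\ell Z_\ell P_\ell$ has the same covariance as $ZGH/\sqrt{K-1}$, where $Z=(\sum_\ell Z_\ell Z_\ell^T)^{1/2}$. Note that $\|Z\|=\|\mathbf Z\|$.

If the second claim fails, there are sequences with $\|\mathbf Z\|=1$, $\max_\ell\|Z_\ell\|\to0$ and $F(\mathbf Z)>s+\eta$. Along a subsequence, the $L\times L$ matrices $Z$ converge to some $Z_*$ of norm 1. By Lindeberg's theorem, the sums converge in law to $Z_*GH/\sqrt{K-1}$. Their second moments are bounded and $N_L$ is Lipschitz, so $F(\mathbf Z)\to w(Z_*)/\sqrt{K-1}\le s$. This is a contradiction. □

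**Lemma 2** *Fix $K\ge2$ and $\varepsilon>0$. From rational vectors as in Problem 1, not all zero, one can construct in polynomial time a number $\Lambda>0$ and an ensemble of hard partitions into $K$ clusters of equal size. For every $L\in\{K,2K,\dots,\infty\}$, its optimal Tanimoto gain lies between $(1-\varepsilon)\Lambda\,\mathrm{OPT}_L$ and $(1+\varepsilon)\Lambda\,\mathrm{OPT}_L$.*

*Proof* Let the vectors lie in $\mathbb R^d$, scaled so that their largest norm is in $[1/2,1]$. Independent uniform choices of the $\pi_i$ give

$$\mathrm{OPT}_L\ge\frac1K\sum_{i,a}\|x_{i,a}\|^2\ge\frac1{4K}.$$

Replace each member by $R$ copies. This multiplies the optimum by exactly $R^2$. Equal labels on all copies give the lower bound, and the triangle inequality in $L^2$ gives the upper bound.

Let $\delta>0$ be small, and take a prime $q\ge\max(mR,K\sqrt d/\delta^2)$ within a constant factor of that bound. Round $q\delta x_{i,a}$ to integer vectors $n_{i,a}$ with $\sum_an_{i,a}=0$, changing each coordinate by at most $K$. Then $\|n_{i,a}/(q\delta)-x_{i,a}\|\le\delta$, and all coordinates of $n_{i,a}$ lie in $[-q,q]$.

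Number the copies $p=0,\dots,mR-1$, and let $p_1,p_2,\dots$ be the binary digits of $p$. For independent uniform $b_r\in\mathbb Z_K$ and $h,h'\in\mathbb Z_q$, the elements

$$\xi_p=\Bigl(b_0+\sum_{r\ge1}b_rp_r,\ h+h'p\Bigr)\in\mathbb Z_K\times\mathbb Z_q$$

are uniform and pairwise independent. For fixed $K$, the number of seeds $(b,h,h')$ is polynomial in $mR$ and $q$.

An object consists of a coordinate $t\in[d]$, a sign, and a seed. For each $(i,t,\pm)$, cut $\mathbb Z_K\times\mathbb Z_q$ into $K$ pieces of sizes $q\pm n_{i,a}(t)$. Copy $p$ of member $i$ puts the object in cluster $a$ when $\xi_p$ lies in piece $a$.

Averaging over the sign shows that every cluster contains a fraction $1/K$ of the objects. Consider clusters $a$ and $b$ in distinct copies of members $i$ and $j$, where $i=j$ is allowed. They share a fraction $(1+y)/K^2$ of the objects, where

$$y=\frac{\langle n_{i,a},n_{j,b}\rangle}{dq^2}=\frac{\delta^2}d\bigl(\langle x_{i,a},x_{j,b}\rangle+O(\delta)\bigr).$$

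Their Jaccard coefficient is

$$\frac{1+y}{2K-1-y}=\frac1{2K-1}+\theta\bigl(\langle x_{i,a},x_{j,b}\rangle+O(\delta)\bigr),\qquad\theta=\frac{2K\delta^2}{(2K-1)^2d}.$$

Centering the blocks removes the constant term. The $mR$ diagonal blocks contribute $O(mR)$ to any gain. The new optimum is therefore

$$\theta R^2\bigl(\mathrm{OPT}_L+O(\delta m^2)+O(m/(\theta R))\bigr).$$

Choose $\delta$ to be a sufficiently small multiple of $\varepsilon/m^2$, and $R$ a sufficiently large multiple of $m/(\varepsilon\theta)$. Take $\Lambda=\theta R^2$, adjusted for the initial scaling. □

We reduce from Smooth Label Cover. An instance is a regular graph $(\mathcal V,\mathcal E)$ with maps $p_{e,v}:[n]\to[n']$ for each edge $e$ and endpoint $v$. A labeling $\ell:\mathcal V\to[n]$ satisfies $e=vv'$ if $p_{e,v}(\ell(v))=p_{e,v'}(\ell(v'))$.

**Fact** (Guruswami et al. 2016, in the form stated by Briët et al. 2017) *For all $\zeta,\gamma>0$ there are constants $n,n'$, and a constant $t$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges. The instances have three further properties:*

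1. *Every fibre of every $p_{e,v}$ has at most $t$ elements.*
2. *For every $v$ and $\ell\ne\ell'$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $p_{e,v}(\ell)=p_{e,v}(\ell')$.*
3. *Every set of $\delta|\mathcal V|$ vertices spans at least $(\delta^2/2)|\mathcal E|$ edges.*

*Proof of Theorem 2* First let $L$ be finite. Fix $\eta\in(0,1)$, take $\tau$ from Lemma 1, and put $\theta=\tau\eta$. Choose, in this order,

$$\zeta=\frac{\eta^8\theta^4}{64},\qquad t=t(\zeta),\qquad b=\frac{16t^2}{\theta^2\eta^2},\qquad\gamma=\frac{\eta^4}{4b^2}.$$

**Construction.** Let $\mathcal S\subseteq\mathbb R^{\mathcal V\times[n]\times[K]}$ be the subspace of all $z$ such that each $z(v,\ell,\cdot)$ sums to zero and

$$\sum_{\ell\in p_{e,v}^{-1}(j)}z(v,\ell,\cdot)=\sum_{\ell\in p_{e,v'}^{-1}(j)}z(v',\ell,\cdot)\qquad\forall e=vv',\ j\in[n'].\tag{8}$$

Create one member for each vertex $v$ and each tuple $\sigma$ of $n$ permutations of $[K]$. Its $a$-th vector is the orthogonal projection of $\sum_\ell e_{(v,\ell,\sigma_\ell(a))}$ onto $\mathcal S$. These vectors are rational, sum to zero over $a$, and are computable in polynomial time.

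In (6) we may take every $z_k$ in $\mathcal S$. Let $Z_{v,\ell}$ be the matrix with rows $z_k(v,\ell,\cdot)$, and let $\mathbf Z_v=(Z_{v,\ell})_\ell$. After rescaling, $\mathrm{OPT}_L=m^2\Phi^2/|\mathcal V|$, where

$$\Phi=\max\bigl\{\mathbb E_vF(\mathbf Z_v):\ z_1,\dots,z_L\in\mathcal S,\ \mathbb E_v\|\mathbf Z_v\|^2\le1\bigr\}.$$

**Completeness.** Fix $\pi\in\Pi_L$, and let $A_{k,a}=\mathbf 1[\pi(k)=a]-1/K$. Given a satisfying labeling, set $Z_{v,\ell(v)}=A/\|A\|$ and set all other blocks to zero. Then (8) holds. We have $\|A\|^2=L(K-1)/K$ and $N_L(AP)=\sqrt L(K-1)/K$ for every permutation matrix $P$. Hence

$$\Phi\ge\sqrt{(K-1)/K}.$$

**Soundness.** Suppose that $\Phi>s+4\eta$. Take a maximizer, write $r_v=\|\mathbf Z_v\|$, and set

$$\mathcal V_0=\{v:\ \eta\le r_v\le1/\eta,\ F(\mathbf Z_v)>(s+\eta)r_v\}.$$

Recall that $F(\mathbf Z_v)\le r_v$ and $\mathbb E r_v^2\le1$. The vertices with $r_v<\eta$ contribute at most $\eta$ to $\Phi$, and so do those with $r_v>1/\eta$. The remaining vertices outside $\mathcal V_0$ contribute at most $s+\eta$. It follows that $|\mathcal V_0|\ge\eta^2|\mathcal V|$.

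By Lemma 1, every $v\in\mathcal V_0$ has a label $\ell_v$ with $\|Z_{v,\ell_v}\|\ge\theta$. Define

$$I_v=\{\ell:\|Z_{v,\ell}\|\ge\theta/2\},\qquad I'_v=\{\ell:\|Z_{v,\ell}\|\ge\theta/(4t)\}.$$

Then $|I_v|\le4/(\theta\eta)^2$ and $|I'_v|\le b$.

Call an edge inside $\mathcal V_0$ *good* if, at both endpoints $v$, the map $p_{e,v}$ is injective on $I'_v$. By properties 2 and 3 and regularity, the good edges form a fraction at least $\eta^4/2-\gamma b^2=\eta^4/4$ of all edges.

Let $e=vv'$ be good, and put $j=p_{e,v}(\ell_v)$. At either endpoint, the fibre of $j$ contains at most one label of $I'$. Its other labels contribute norm at most $\theta/4$ to the sum of the blocks in that fibre. The sum at $v$ therefore has norm at least $3\theta/4$. By (8), so does the sum at $v'$. Thus the fibre at $v'$ contains a label of $I_{v'}$.

Label each $v\in\mathcal V_0$ independently and uniformly from $I_v$. Every good edge is satisfied with probability at least $(\theta\eta)^4/16$. Some labeling therefore satisfies at least a fraction $\zeta$ of the edges. Consequently, negative instances have $\Phi\le s+4\eta$.

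**Conclusion.** The ratio of the two bounds on $\mathrm{OPT}_L$ is $K(s+4\eta)^2/(K-1)$. It tends to $\alpha_{K,L}$ as $\eta\to0$.

For $L=\infty$, apply soundness with $L=1$ and completeness with $L=K$ to the same instance, and use $\mathrm{OPT}_K\le\mathrm{OPT}_\infty\le\mathrm{OPT}_1$.

Finally, Lemma 2 transfers the gap to hard partitions with arbitrarily small loss. If all vectors vanish, the instance is already known to be negative. □

*Proof of Proposition 2* Let $v=\frac1{mK}\sum_{i,a}\|x_{i,a}\|^2$. This is the within-member variance of the $\phi_{i,a}$, so $v\le B/m^2$. For a plan of gain $g$, with $\bar x=\frac1m\sum_ix_{i,a_i}$,

$$\mathbb E\,\frac1m\sum_i\|x_{i,a_i}-\bar x\|^2=v-g/m^2.$$

Put $h=\lceil5/\rho\rceil$. Replacing $\bar x$ by the average of $h$ independent uniform samples from $x_{1,a_1},\dots,x_{m,a_m}$ multiplies this expectation by $1+1/h$. This is the sampling identity of Inaba et al. (1994).

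Consider all averages of $h$ input vectors as candidate centers. A linear program finds a distribution of centers $c$, and a coupling of $c$ with each uniform label $a_i$, that minimize $\frac1m\sum_i\mathbb E\|x_{i,a_i}-c\|^2$. Draw the labels independently given $c$. Since the mean is the best center, the resulting $\infty$-plan has gain

$$g\ge\mathrm{OPT}_K-m^2v/h\ge\tfrac45\,\mathrm{OPT}_K.$$

Draw $K$ independent label vectors $a^1,\dots,a^K$ from this plan. In member $i$, give metacluster $k$ the label $a^k_i$ unless an earlier metacluster requested it. Assign the unused labels to the remaining metaclusters uniformly at random.

Given $a^k$, the request succeeds with probability $p_k=(1-1/K)^{k-1}$. Otherwise the label is uniform among the other $K-1$ labels. Hence

$$\mathbb E[x_{i,\pi_i(k)}\mid a^k]=\theta_k\,x_{i,a_i^k},\qquad\theta_k=\frac{Kp_k-1}{K-1}.$$

The average of the $\theta_k$ is $1-(1-1/K)^{K-1}\ge1/2$. By Jensen's inequality, the expected gain is at least $\frac gK\sum_k\theta_k^2\ge g/4\ge\mathrm{OPT}_K/5$. □

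### A.3 Proofs of Sect. 5

*Proof of Theorem 3*

(i) Dropping the balance constraint gives $w(Z)\le L^{-1/2}\sum_k\|z_k\|M_K\le M_K$ when $\|Z\|=1$.

For the lower bound, take $Z=I/\sqrt L$ and choose the largest entry in each row of $G$. The chosen labels are independent and uniform. Let $n_a$ count the occurrences of label $a$. The expected number of rows that must be changed to restore balance is

$$\tfrac12\sum_a\mathbb E|n_a-L/K|\le\tfrac12\sqrt{KL}.$$

Choose these changes using the labels only. Given the labels, a maximal entry has mean $M_K$, and every other entry has mean $-M_K/(K-1)$. Each change thus costs at most $2M_K$ in expectation. Therefore $w_L\ge M_K(1-\sqrt{K/L})$.

(ii) For $L=K$, replacing $Z$ by $HZ$ changes all assignment sums by the same mean-zero quantity. Hence $w(HZ)=w(Z)$, and

$$w\bigl(H/\sqrt{K-1}\bigr)=\frac{A_K}{\sqrt{K(K-1)}}.$$

Substitute this into (3).

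(iii) For $K=2$, the bounds in (i) and (ii) both equal $2/\pi$.

For $K=3$, we use the Gaussian correlation inequality of Nakamura and Tsuji (2025). It states that if convex sets $E_1,E_2$ both have barycenter zero under a standard Gaussian measure $\nu$, then $\nu(E_1\cap E_2)\ge\nu(E_1)\nu(E_2)$.

Since $w(HZ)=w(Z)$ and $\|HZ\|\le\|Z\|$, we may assume that $\sum_kz_k=0$ and $\|Z\|=1$. The six variables $Y_\pi=\sum_k(ZG)_{k,\pi(k)}$ have variance 1. The three with even $\pi$ sum to zero, so their pairwise correlations are $-1/2$, whatever $Z$ is. The same holds for the three with odd $\pi$.

For $t>0$, each of the events

$$\Bigl\{\max_{\pi\text{ even}}Y_\pi\le t\Bigr\},\qquad\Bigl\{\max_{\pi\text{ odd}}Y_\pi\le t\Bigr\}$$

is a cylinder over an equilateral triangle centered at the origin. Both have Gaussian barycenter zero and the same probability $p(t)$, which does not depend on $Z$. Hence $\Pr[\max_\pi Y_\pi\le t]\ge p(t)^2$.

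For the simplex, the covariance of $Y_\pi$ and $Y_{\pi'}$ is $(f-1)/2$, where $f$ counts the fixed points of $\pi^{-1}\pi'$. This vanishes when the parities differ. The two events are then independent, and equality holds. As $\max_\pi Y_\pi\ge0$, integration over $t$ shows that the simplex maximizes $\mathbb E\max_\pi Y_\pi$.

In polar coordinates, each of the two maxima is a Rayleigh variable times the cosine of a uniform angle in $[0,\pi/3]$. With $c,c'$ two independent such cosines,

$$A_3=\sqrt\pi\;\mathbb E\Bigl[c+c'-\frac{cc'}{\sqrt{c^2+c'^2}}\Bigr]\approx1.922.$$

(iv) The classical expansion of Gaussian maxima (Cramér 1946, Sect. 28.6) gives $M_K^2=2\ln K-\ln\ln K+O(1)$. This proves the claim for $\alpha_{K,\infty}$. It also gives, uniformly for $1\le j\le K$,

$$M_K-M_j\le\frac{M_K^2-M_j^2}{M_K}\le\frac{2\ln(K/j)+O(1)}{M_K}.$$

Assigning rows greedily shows that $A_K\ge\sum_{j\le K}M_j$; see also Mordant and Segers (2021) for the leading asymptotics of $A_K$. Since $\sum_j\ln(K/j)\le K$, we obtain $A_K\ge K(M_K-O(1/M_K))$. Therefore

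$$\frac{M_K^2-O(1)}K\le\frac{A_K^2}{(K-1)^3}\le\alpha_K\le\alpha_{K,\infty}=\frac{M_K^2+o(1)}K.\qquad\square$$
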